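\documentclass[a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BF}{\mathrm{BF}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\noindent
{\LARGE\bf Co-modularity with Too Many Groups Measures the Bayesian Evidence for Weak Co-communities}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
This paper identifies a regime in which the overfitting of co-modularity can be subtracted, leaving a log Bayes factor. We consider sparse bipartite networks with $m\asymp l$ nodes on the two sides, diverging mean degree, and bounded, suitably balanced degree parameters. Their structure is an arbitrary bounded, centred graphon on the scale of the detection threshold. If the numbers of groups $k_X,k_Y$ diverge within a stated range, then the maximum co-modularity $Q_*$ of a network with $d^{++}$ edges satisfies
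\[
\tfrac12 d^{++}Q_*^2=m\log k_X+l\log k_Y+\log\BF+o_P(m+l),
\]
where $\BF$ is the Bayes factor of the true model against the absence of structure. This gives a $p$-value which is valid after selection and has the best possible exponent against every such graphon. Away from phase transitions, an average of near-maximisers also comes arbitrarily close to the Bayes risk. Neither procedure is told the graphon or the degree parameters. Both require global optimisation, and no efficient algorithm is claimed.
\end{abstract}

\section{Introduction}
Communities in networks are usually found in one of two ways. The first is to maximise a quality function, such as the modularity (Newman and Girvan 2004) or the closely related likelihood of a blockmodel (Bickel and Chen 2009; Karrer and Newman 2011; Newman 2016). The second is to sum over all groupings, as in a marginal likelihood or a posterior mean. The difference matters most near the detection threshold, where the posterior is spread over exponentially many groupings. There, the best possible performance is described by the sum under the true model (Decelle et al.\ 2011; Deshpande et al.\ 2017; Miolane 2017; Coja-Oghlan et al.\ 2018). Maximisation finds structure in pure noise (Guimer\`a et al.\ 2004), and is generally regarded as less accurate (Zhang and Moore 2014; Javanmard et al.\ 2016). A standard remedy is to charge each grouping its description length (Peixoto 2013), and upper bounds of that order on overfitted likelihoods are known for strong signals (Wang and Bickel 2017; Hu et al.\ 2020). For weak signals the charge appears too high. The planted grouping pays for itself only above the first-moment bound of Banks et al.\ (2016), and not throughout the detectable region (Papamichalis and Ruane 2026).

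For bipartite networks, Bartlett (2015) proposed maximising the global co-modularity, which allows any group of one type of node to form a co-community with any group of the other type. An objective of the same form had been used for role models by Reichardt and White (2007). Bartlett uses many groups, 89 and 67 in one example, and assesses co-communities by a $z$-test which, as he notes, ignores that the groups were chosen from the data. This leaves two questions. How much evidence for co-communities does a maximised co-modularity carry? And how much is lost by fitting far more groups than are present?

We answer both questions for weak signals, under conditions (C1)--(C3) below. The squared co-modularity, suitably scaled, equals the description length of the labels plus the log Bayes factor of the true model, up to an error which is $o_P(1)$ per node. So does the profile likelihood ratio. Hence the description length becomes the correct charge once there are \emph{too many} groups. A single maximisation then reproduces the sum over the posterior, for every graphon at once. It yields a test with the optimal exponent and, away from phase transitions, its near-maximisers yield an estimator with nearly the Bayes risk. A hierarchical prior can also adapt to an unknown model. What is new, to our knowledge, is that maximising a descriptive statistic suffices.

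The mechanism is as follows. The surplus labels fit noise as in the random energy model of Derrida (1981), and they convert entropy into log-likelihood at a rate of one to one. The freedom to choose among the many plausible groupings is converted at the same rate. The maximum therefore collects the likelihood of a typical posterior sample together with the posterior entropy, and this produces the marginal likelihood. The nearest ideas we know are bits-back coding (Wallace 1990; Hinton and van Camp 1993), where that entropy is recovered by design, and Donoho's (2002) observation that optimal lossy compression can yield a posterior sample. Our tools are Lindeberg's method (Chatterjee 2006), as applied to networks by Dembo et al.\ (2017) and Deshpande et al.\ (2017), Gaussian comparison (Chatterjee 2005), and the combination of a second moment with concentration (Frieze 1990).

Section \ref{main} defines the model and states the main identity. Section \ref{uses} applies it to significance and to estimation, and Section \ref{examples} works through examples. The longer proofs are in the Appendix.

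\section{Co-modularity and the Evidence for Co-communities}\label{main}
We first define the model, and then the two quantities to be compared. There are $m$ $X$-nodes and $l$ $Y$-nodes, and $n=m+l$.

\begin{Definition}[Degree-corrected model with weak co-communities]\label{model}
Let $x\in\mathbb R^m$ and $y\in\mathbb R^l$ be probability vectors with positive entries, and put $\omega_{ij}=x_iy_j$. Let $N>0$ and $d=N/n$. Let $f:[0,1]^2\to\mathbb R$ be bounded and measurable, with zero integral in each variable separately. Draw $\xi_1,\dots,\xi_m,\eta_1,\dots,\eta_l$ independently and uniformly from $[0,1]$, put $F_{ij}=f(\xi_i,\eta_j)$, and draw independently
\[
A_{ij}\sim\operatorname{Bernoulli}\Big(N\omega_{ij}\big(1+F_{ij}/\sqrt d\big)\Big).
\]
We write $\PP_f$ for the law of $A$. The Bayes factor is $\BF_f=\PP_f(A)/\PP_0(A)$, and $K(f)=\E_f\log\BF_f$.
\end{Definition}
\noindent
Here $N$ is the expected number of edges, and the zero integrals assign all degree effects to $x$ and $y$. A step function $f$ gives a degree-corrected co-blockmodel. The scale $1/\sqrt d$ is that of the detection threshold. The Bayes factor uses full knowledge of $f$, $x$, $y$ and $N$. For arrays we write $\ip SW=\sum S_{ij}W_{ij}$ and $\ip SW_\omega=\sum\omega_{ij}S_{ij}W_{ij}$, with norm $\|\cdot\|_\omega$.

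\begin{Definition}[Global co-modularity and profile likelihood ratio]
Let $d^{(X)}$ and $d^{(Y)}$ be the degree vectors of $A$, let $d^{++}$ be the number of edges, and put $B=A-d^{(X)}(d^{(Y)})^\top/d^{++}$. A labelling is a pair $\sigma=(z,w)\in[k_X]^m\times[k_Y]^l$. Write $A[p,q]$ and $B[p,q]$ for the sums over the block $\{z_i=p,\ w_j=q\}$, and let $+$ denote summation over an index. Then
\[
Q(\sigma)=\frac1{d^{++}}\sum_{p,q}\big|B[p,q]\big|,\qquad
\ell(\sigma)=\sum_{p,q}A[p,q]\log\frac{A[p,q]\,d^{++}}{A[p,+]\,A[+,q]},
\]
with both equal to zero for the empty network. Their maxima over $\sigma$ are $Q_*$ and $\ell_*$.
\end{Definition}
\noindent
The statistic $Q$ is the global co-modularity of Bartlett (2015), and $\ell$ is the Poisson log-likelihood ratio of the degree-corrected co-blockmodel (Dhillon et al.\ 2003; Karrer and Newman 2011). A \emph{pattern} is a matrix $T\in\{-1,1\}^{k_X\times k_Y}$, whose positive entries mark the co-communities. For any $k_X\times k_Y$ matrix put $T(\sigma)_{ij}=T_{z_iw_j}$, and let $\mathcal S$ be the set of arrays $T(\sigma)$ with $T$ a pattern. Then $Q_*=\max_{S\in\mathcal S}\ip BS/d^{++}$.

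For sets $U\subseteq[m]$ and $V\subseteq[l]$, define
\[
H=m\log k_X+l\log k_Y,\qquad L=\log(k_Xk_Y),\qquad
\theta(U,V)=\frac{|U|\log k_X+|V|\log k_Y}{H}.
\]
Thus $H$ is the description length of a labelling, and $\theta$ is the share of it carried by $U$ and $V$. We write $x(U)=\sum_{i\in U}x_i$, and similarly $y(V)$. We fix $f$ and let $n\to\infty$ under the following conditions.
\begin{itemize}
\item[(C1)] $m\asymp l$; $k_X,k_Y\to\infty$ with $\log k_X\asymp\log k_Y$; and $k_Xk_Y\log n=o(n)$.
\item[(C2)] $L^{11}=o(d)$ and $dL^3=o(n)$.
\item[(C3)] $\max_ix_i+\max_jy_j=O(1/n)$, and there is a fixed $\gamma>1$ with $x(U)y(V)\le\theta(U,V)^\gamma$ for all $U,V$.
\end{itemize}
The mean degree may diverge arbitrarily slowly, provided that the numbers of groups diverge slowly enough. Numbers of groups of order $N^{1/4}$, as in Bartlett's rule of thumb, are allowed when $\log^{11}n\ll d\ll n/\log^3n$. The balance condition (C3) says that every proper subnetwork has a smaller share of the expected edges than of the description length. It holds for equal degrees, and is discussed in Section \ref{examples}.

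\begin{Theorem}\label{thm1}
Assume (C1)--(C3). For every $f$ as in Definition \ref{model}, under $\PP_f$,
\[
\tfrac12d^{++}Q_*^2=H+\log\BF_f+o_P(n)\qquad\text{and}\qquad
\ell_*=H+\log\BF_f+o_P(n).
\]
Moreover $\log\BF_f=K(f)+O_P(\sqrt n)$, and $K(f)=O(n)$.
\end{Theorem}
\begin{proof}
The proof is given in Appendix C, using Appendices A and B.
\end{proof}
\noindent
Since $H\asymp nL$, the leading order of the co-modularity is entirely overfitting. The content of the theorem is the second-order term.

\section{Significance and Estimation of Co-communities}\label{uses}
Theorem \ref{thm1} describes the value of the maximum. In Section \ref{sig} we use that value as a test statistic. In Section \ref{est} we use its dependence on $f$ to describe the maximisers.

\subsection{Assessing significance after the groups have been chosen}\label{sig}
The following bound is of a standard description-length type. It needs none of (C1)--(C3).

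\begin{Proposition}\label{valid}
We always have $\frac12d^{++}Q(\sigma)^2\le\ell(\sigma)$. If the $A_{ij}$ are independent Bernoulli variables whose means form a matrix of rank one, then $\E e^{\ell_*}\le e^H(ml+1)^{k_Xk_Y}$. Hence, for given $k_X,k_Y$ and any labelling $\hat\sigma$ chosen from the data,
\[
\hat p=\min\Big\{1,\ (ml+1)^{k_Xk_Y}\exp\big(H-\tfrac12d^{++}Q(\hat\sigma)^2\big)\Big\}
\]
is a valid $p$-value for this null hypothesis.
\end{Proposition}
\begin{proof}
The first claim is Pinsker's inequality. Put
\begin{equation}\label{dev}
\operatorname{dev}(a,b)=a\log(a/b)-a+b=\sup_u\{au-b(e^u-1)\}.
\end{equation}
Fix $\sigma$. The matrix $b_{pq}=A[p,+]A[+,q]/d^{++}$ minimises $\sum\operatorname{dev}(A[p,q],b_{pq})$ among nonnegative matrices of rank one, and the minimum is $\ell(\sigma)$. So $\ell(\sigma)\le\sum\operatorname{dev}(A[p,q],\E A[p,q])$. The block sums are independent, and each takes at most $ml+1$ values. Chernoff's bound gives $\PP(A[p,q]=a)\le e^{-\operatorname{dev}(a,\E A[p,q])}$. Thus $\E e^{\ell(\sigma)}\le(ml+1)^{k_Xk_Y}$. Sum over the $e^H$ labellings, and apply Markov's inequality.
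\end{proof}
\noindent
A union bound over all labellings might be expected to waste most of the evidence. On the exponential scale it wastes none.

\begin{Corollary}\label{opt}
Assume (C1)--(C3), and let $\hat\sigma$ maximise $Q$. Under $\PP_f$ we have $-\log\hat p=K(f)+o_P(n)$. Every $p$-value $p'$ which is valid under $\PP_0$, even one that depends on $f,x,y,N$, satisfies $-\log p'\le K(f)+o_P(n)$.
\end{Corollary}
\begin{proof}
The first claim follows from Theorem \ref{thm1}. For the second, a change of measure gives
\[
\PP_f\big(p'\le e^{-K(f)-2\varepsilon n}\big)\le\PP_f\big(\log\BF_f>K(f)+\varepsilon n\big)+e^{-\varepsilon n}\to0.\qedhere
\]
\end{proof}
\noindent
One statistic is therefore optimal in the sense of Bahadur (1967) against all of these alternatives. Its power tends to one whenever $\liminf K(f)/n>0$, that is, above the information-theoretic threshold.

\subsection{Estimating the co-community structure}\label{est}
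An estimator of $F$ is assessed by its squared error in $\|\cdot\|_\omega$. The Bayes risk $\E\|F-\E[F\mid A]\|_\omega^2$ is the smallest expected error for an observer who knows the model. It can jump at a phase transition, so we exclude such points.

\begin{Definition}[Regularity]
We call $f$ regular if $K(tf)/n$ converges, for $t$ near $1$, to a function $\kappa(t)$ which is differentiable at $1$. We then write $v=\kappa'(1)$.
\end{Definition}
\noindent
By Lemma \ref{evid} and the Arzel\`a--Ascoli theorem, every subsequence has a further subsequence along which $K(tf)/n$ has a locally Lipschitz limit. Along it, $tf$ is regular for almost every $t>0$.

A single co-clustering contains a great deal of fitted noise. We remove it by averaging, in the spirit of consensus clustering (Lancichinetti and Fortunato 2012).

\begin{Definition}[Consensus estimator]
For $\delta>0$, let $\hat S_\delta$ minimise $\sum_{i,j}d^{(X)}_id^{(Y)}_jS_{ij}^2$ over the arrays $S$ in the convex hull of $\mathcal S$ which satisfy
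\begin{equation}\label{near}
\ip BS/d^{++}\ge(1-\delta n/H)\,Q_*.
\end{equation}
The consensus estimator is $\hat F_\delta=\sqrt{2H/n}\;\hat S_\delta$.
\end{Definition}
\noindent
Thus $\hat S_\delta$ is the average of least norm among those averages of co-clusterings whose mean co-modularity is nearly maximal.

\begin{Theorem}\label{thm2}
Assume (C1)--(C3), and let $f$ be regular.
\begin{enumerate}
\item[(a)] The Bayes risk converges to $\|f\|_2^2-v$.
\item[(b)] For every $\varepsilon>0$ and every sufficiently small fixed $\delta>0$,
\[
\PP_f\big(\|\hat F_\delta-F\|_\omega^2\le\|f\|_2^2-v+\varepsilon\big)\to1.
\]
\item[(c)] Suppose that $v>0$, and that $f(\xi,\eta)$ depends on $\xi$ only through a partition of $[0,1]$ into intervals $I_1,\dots,I_r$. There is a constant $c>0$ such that, with probability tending to one, every maximiser $(\hat z,\hat w)$ of $Q$ satisfies
\[
\mathcal D:=\sum_{a,p}\Big|x\big(\{i:\hat z_i=p,\ \xi_i\in I_a\}\big)-|I_a|\,x\big(\{i:\hat z_i=p\}\big)\Big|\ge c.
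\]
The corresponding statement holds for the $Y$-nodes.
\end{enumerate}
\end{Theorem}
\begin{proof}
The proof is given in Appendix D.
\end{proof}
\noindent
A labelling which is independent of the $\xi_i$ has $\mathcal D=O_P(\sqrt{k_X/n})$. So for a regular co-blockmodel, a single maximiser is informative about the true groups whenever the posterior mean improves on the trivial estimator in the limit. This information does not fade as the number of groups grows.

\section{Examples}\label{examples}
We first describe some degree profiles which satisfy (C3), and then evaluate the evidence in two co-blockmodels.

\subsection{Degree Profiles}
Put $\alpha=m\log k_X/H$, which is bounded away from $0$ and $1$ by (C1). By the inequality of arithmetic and geometric means, the balance condition holds if
\[
x(U)\le(|U|/m)^{\gamma\alpha}\qquad\text{and}\qquad y(V)\le(|V|/l)^{\gamma(1-\alpha)}.
\]
This covers equal degrees. When $\alpha=1/2$, it asks that the best-connected fraction $g$ of either side hold at most a share $g^{\gamma/2}$ of the expected degree. For a Pareto law with density exponent $a$ this share is $g^{(a-2)/(a-1)}$, and capping the weights only reduces it. Capped power laws with $a>3$, averaged over equal quantile cells, are therefore included.

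Some condition of this kind is needed. If a fixed fraction of the nodes are isolated with high probability, then Proposition \ref{valid}, applied to the remaining nodes, contradicts the conclusion of Theorem \ref{thm1} at $f=0$.

\subsection{Two Co-communities}
Take $m=l$, equal degrees, and $f(\xi,\eta)=t\,s(\xi)s(\eta)$, where $s=\pm1$ on the two halves of $[0,1]$. Let $\psi(u)=\E\log\cosh(u+\sqrt uZ)-u/2$, with $Z$ standard normal. The Gaussian array of Appendix A is then the rank-one model of Miolane (2017), with signal-to-noise ratio $2t^2$. His Theorem 1 computes its evidence, and so our Theorem \ref{thm1} gives
\[
\frac{\frac12d^{++}Q_*^2-H}{n}\ \longrightarrow\ \frac12\,\sup_{b\ge0}\,\inf_{a\ge0}\big\{\psi(2t^2a)+\psi(2t^2b)-t^2ab\big\}
\]
in probability. As $\psi$ is convex and $\psi(u)\sim u^2/4$ near zero, the limit is positive for $t^2>1/2$. In comparison, the planted $2\times2$ labelling has $\frac12d^{++}Q^2=nt^2/2+o_P(n)$. This exceeds its description length $n\log2$ only from $t^2=2\log2\approx1.39$ onwards.

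\subsection{Many Co-communities}
With the same degrees, let $f=t(r-1)$ on $r$ equal diagonal blocks, and $f=-t$ elsewhere. The latent classes carry at most $n\log r$ nats of information, so $K(f)/n\ge t^2(r-1)/2-\log r-o(1)$. In the Gaussian array, a singular value separates from the bulk only when $t^2>1/2$ (Benaych-Georges and Nadakuditi 2012). For $r=12$ and $t^2=0.46$, co-modularity thus detects structure below the spectral threshold.

\section{Conclusion}
Under (C1)--(C3), co-modularity with many groups is equivalent, to within $o_P(1)$ per node, to the log Bayes factor of the unknown true model. It gives a test with the optimal exponent, and for regular $f$ an estimator with nearly the Bayes risk. The identity is asymptotic, and the error in our proof decays no faster than $n/L$, although the validity of $\hat p$ is exact. The results concern global optima, and we do not expect these to be efficiently computable to the required precision below the spectral threshold. Bounded mean degree and unbalanced degree profiles are not covered, and it would be interesting to know what replaces $H$ in those cases.

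\section*{References}
\begingroup\small\parindent=0pt\parskip=3pt
Bahadur, R.~R. 1967. Rates of convergence of estimates and test statistics. \emph{Ann.\ Math.\ Statist.} 38.

Banks, J., C.~Moore, J.~Neeman, and P.~Netrapalli 2016. Information-theoretic thresholds for community detection in sparse networks. In \emph{Conference on Learning Theory}.

Bartlett, T.~E. 2015. Co-modularity and detection of co-communities. arXiv:1511.05611.

Benaych-Georges, F. and R.~R. Nadakuditi 2012. The singular values and vectors of low rank perturbations of large rectangular random matrices. \emph{J.\ Multivariate Anal.} 111.

Bickel, P.~J. and A.~Chen 2009. A nonparametric view of network models and Newman--Girvan and other modularities. \emph{Proc.\ Natl.\ Acad.\ Sci.} 106.

Chatterjee, S. 2005. An error bound in the Sudakov--Fernique inequality. arXiv:math/0510424.

Chatterjee, S. 2006. A generalization of the Lindeberg principle. \emph{Ann.\ Probab.} 34.

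Coja-Oghlan, A., F.~Krzakala, W.~Perkins, and L.~Zdeborov\'a 2018. Information-theoretic thresholds from the cavity method. \emph{Adv.\ Math.} 333.

Decelle, A., F.~Krzakala, C.~Moore, and L.~Zdeborov\'a 2011. Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. \emph{Phys.\ Rev.\ E} 84.

Dembo, A., A.~Montanari, and S.~Sen 2017. Extremal cuts of sparse random graphs. \emph{Ann.\ Probab.} 45.

Derrida, B. 1981. Random-energy model: an exactly solvable model of disordered systems. \emph{Phys.\ Rev.\ B} 24.

Deshpande, Y., E.~Abbe, and A.~Montanari 2017. Asymptotic mutual information for the balanced binary stochastic block model. \emph{Inf.\ Inference} 6.

Dhillon, I.~S., S.~Mallela, and D.~S. Modha 2003. Information-theoretic co-clustering. In \emph{Proc.\ ACM SIGKDD}.

Donoho, D.~L. 2002. The Kolmogorov sampler. Technical report, Stanford University.

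Frieze, A.~M. 1990. On the independence number of random graphs. \emph{Discrete Math.} 81.

Guimer\`a, R., M.~Sales-Pardo, and L.~A.~N. Amaral 2004. Modularity from fluctuations in random graphs and complex networks. \emph{Phys.\ Rev.\ E} 70.

Hinton, G.~E. and D.~van Camp 1993. Keeping neural networks simple by minimizing the description length of the weights. In \emph{Conference on Computational Learning Theory}.

Hu, J., H.~Qin, T.~Yan, and Y.~Zhao 2020. Corrected Bayesian information criterion for stochastic block models. \emph{J.\ Amer.\ Statist.\ Assoc.} 115.

Javanmard, A., A.~Montanari, and F.~Ricci-Tersenghi 2016. Phase transitions in semidefinite relaxations. \emph{Proc.\ Natl.\ Acad.\ Sci.} 113.

Karrer, B. and M.~E.~J. Newman 2011. Stochastic blockmodels and community structure in networks. \emph{Phys.\ Rev.\ E} 83.

Lancichinetti, A. and S.~Fortunato 2012. Consensus clustering in complex networks. \emph{Sci.\ Rep.} 2.

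Miolane, L. 2017. Fundamental limits of low-rank matrix estimation: the non-symmetric case. arXiv:1702.00473.

Newman, M.~E.~J. 2016. Equivalence between modularity optimization and maximum likelihood methods for community detection. \emph{Phys.\ Rev.\ E} 94.

Newman, M.~E.~J. and M.~Girvan 2004. Finding and evaluating community structure in networks. \emph{Phys.\ Rev.\ E} 69.

Papamichalis, M. and R.~Ruane 2026. Evidence thresholds of collapsed structured block models. arXiv:2601.02828.

Peixoto, T.~P. 2013. Parsimonious module inference in large networks. \emph{Phys.\ Rev.\ Lett.} 110.

Reichardt, J. and D.~R. White 2007. Role models for complex networks. \emph{Eur.\ Phys.\ J.\ B} 60.

Wallace, C.~S. 1990. Classification by minimum-message-length inference. In \emph{Advances in Computing and Information}. Springer.

Wang, Y.~X.~R. and P.~J. Bickel 2017. Likelihood-based model selection for stochastic block models. \emph{Ann.\ Statist.} 45.

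Zhang, P. and C.~Moore 2014. Scalable detection of statistically significant communities and hierarchies, using message passing for modularity. \emph{Proc.\ Natl.\ Acad.\ Sci.} 111.
\par\endgroup

\section*{Appendix}
Conditions (C1)--(C3) are assumed throughout, and $n$ is large. Positive constants $c,C$ may depend on any fixed parameter, but not on $n$. We put $\beta=\sqrt{2H}\asymp\sqrt{nL}$ and $\rho=d^{-1/2}+d/n$. A quantity is \emph{negligible} if it is $O(e^{-cL})$. By (C1), negative powers of $k_X$, $k_Y$ and $n$ are negligible, and they remain so when multiplied by a power of $L$.

\subsection*{Appendix A: Reduction to a Gaussian Array}
With products taken entrywise, and with $Z$ an independent array of standard normal variables, define
\[
Y=(A-N\omega)/\sqrt N,\qquad Y^f=\sqrt n\,\omega F+\sqrt\omega\,Z .
\]
Let $\widetilde S=(I-\mathbf 1x^\top)S(I-y\mathbf 1^\top)$ be the array $S$ with its weighted row and column means removed. This operation is an orthogonal projection for $\ip\cdot\cdot_\omega$, and it increases the largest absolute entry by at most a factor of four.

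Given the latent variables, $d_i^{(X)}$ has mean $Nx_i+O(\sqrt d)$ and variance $O(d)$. The same holds for the columns, so
\begin{equation}\label{degs}
\|d^{(X)}-Nx\|_1+\|d^{(Y)}-Ny\|_1=O_P(\sqrt{nN}),\qquad d^{++}/N=1+O_P(d^{-1/2}).
\end{equation}
Direct expansion gives
\[
B=\sqrt N\,(I-x\mathbf 1^\top)Y(I-\mathbf 1y^\top)-\frac{(d^{(X)}-d^{++}x)(d^{(Y)}-d^{++}y)^\top}{d^{++}}.
\]
Hence, uniformly over arrays $S$ with entries bounded by a given constant,
\begin{equation}\label{centre}
\ip BS/\sqrt N=\ip Y{\widetilde S}+O_P(\sqrt{n/d})=\ip Y{\widetilde S}+o_P(n/\beta).
\end{equation}
For an integer $R\ge1$ and for $\lambda\ge0$, define the convex function
\[
M_{R,\lambda}(W)=\max\Big\{\ip W{\widetilde S}-\lambda\beta\|S\|_\omega^2:\ S=\tfrac1R\textstyle\sum_{u=1}^RS^u,\ \ S^u\in\mathcal S\Big\},
\]
and put $M=M_{1,0}$. Theorem \ref{thm1} needs only $M$. The general case is used for the consensus estimator.

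The next lemma records two standard comparisons (Chatterjee 2005, 2006). In it, $\pi$ is a finite measure, and all coefficients are bounded measurable functions of the index $u$.

\begin{Lemma}\label{comp}
(i) Let $\Phi(W)=\log\int\exp\{\ip W{a(u)}+a_0(u)\}\,\pi(du)$, with $|a_{ij}(u)|\le b$. Given the latent variables,
\[
|\E\Phi(Y)-\E\Phi(Y^f)|\le C(b^2\rho+b^3/\sqrt N).
\]
(ii) Let $X_1(u)$ and $X_2(u)$ be affine functions of Gaussian vectors, whose means differ by at most $\delta_1$ and whose covariances differ by at most $\delta_2$. Then the two values of $\E\log\int e^{X}d\pi$ differ by at most $\delta_1+\delta_2$. On a finite index set $\mathcal I$, the two values of $\E\max X$ differ by at most $\delta_1+2\sqrt{\delta_2\log|\mathcal I|}$.
\end{Lemma}
\begin{proof}
(i) The second and third derivatives of $\Phi$ in one entry are cumulants of $a_{ij}$, so they are bounded by $b^2$ and $8b^3$. The variables $Y_{ij}$ and $Y^f_{ij}$ have equal means. Their variances differ by $O(\rho\,\omega_{ij})$, and their third absolute central moments are $O(\omega_{ij}/\sqrt N)$. Exchange the entries one at a time, apply Taylor's theorem, and use $\sum\omega_{ij}=1$.

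(ii) Making the means equal costs $\delta_1$. Interpolate between independent copies of the centred fields, with weights $\sqrt t$ and $\sqrt{1-t}$. By Gaussian integration by parts, the derivative in $t$ is half the difference of two averages of the difference of the covariances, so it is at most $\delta_2$ in absolute value. Applying this to $bX$ with counting measure bounds the difference of the expected maxima by $\delta_1+b\delta_2+b^{-1}\log|\mathcal I|$. Now optimise over $b$.
\end{proof}

The Bayes factor of the Gaussian array, and its expected logarithm, are
\[
\Lambda_f(W)=\E'\exp\big\{\sqrt n\ip W{F'}-\tfrac n2\|F'\|_\omega^2\big\},\qquad K^G(f)=\E\log\Lambda_f(Y^f),
\]
where $\E'$ averages over an independent copy $F'$ of $F$. Thus $K^G(f)$ is the Kullback--Leibler divergence of $Y^f$ from $Y^0$. Gibbs' inequality states that
\begin{equation}\label{gibbs}
\E\log\Gamma(Y^f)\le K^G(f)\quad\text{whenever }\Gamma>0\text{ and }\E\,\Gamma(Y^0)=1.
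\end{equation}

\begin{Lemma}\label{evid}
(i) $|K^G(f)-K^G(g)|\le Cn\|f-g\|_2$, where $C$ depends only on a bound for $|f|$ and $|g|$.

\noindent(ii) $K(f)=K^G(f)+o(n)$.

\noindent(iii) For every fixed real $s$,
\[
sn\,\E\|\E[F\mid Y^f]\|_\omega^2\le K^G((1+s)f)-K^G(f).
\]
The same holds up to $o(n)$ with $\E[F\mid A]$ on the left.
\end{Lemma}
\begin{proof}
(i) Write $K^G(f)$ as the divergence of $Y^f$ from $Y^g$, plus $\E\log\Lambda_g(Y^f)$. Give both arrays the same latent variables and noise. By convexity the divergence is at most $\frac n2\|f-g\|_2^2$. By Cauchy--Schwarz in the exponent, $\E\log\Lambda_g(Y^f)\le K^G(g)+n\|g\|_\infty\|f-g\|_2$. Now exchange $f$ and $g$.

(ii) and (iii). Let $P^0=N\omega$ and $P'=P^0(1+F'/\sqrt d)$. The Bernoulli log-likelihood ratio of $P'$ against $P^0$ is
\[
\mathcal R(F')=\sum_{i,j}(A_{ij}-P^0_{ij})(\operatorname{logit}P'_{ij}-\operatorname{logit}P^0_{ij})-\sum_{i,j}\mathrm{kl}(P^0_{ij}\,\|\,P'_{ij}),
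\]
where $\mathrm{kl}$ is the Bernoulli divergence. By Taylor expansion,
\[
\mathcal R(F')=\sqrt n\,\ip Y{F'+O(\rho)}-\tfrac n2\|F'\|_\omega^2+O(n\rho),
\]
where the $O$-terms are uniform and do not depend on $A$. Put
\[
\varphi(s)=\E\log\E'\exp\{\mathcal R(F')+sn\ip F{F'}_\omega\},
\]
so that $\varphi(0)=K(f)$. Replace $Y$ by $Y^f$, using Lemma \ref{comp}(i) with $b=O(\sqrt n)$. Then remove the $O$-terms, using Lemma \ref{comp}(ii). This gives
\[
\varphi(s)=\E\log\Lambda_f\big(Y^{(1+s)f}\big)+O(n\rho).
\]
Taking $s=0$ proves (ii). By \eqref{gibbs}, $\varphi(s)\le K^G((1+s)f)+o(n)$. By Jensen's inequality for the posterior,
\[
\varphi(s)-\varphi(0)\ge sn\,\E\ip F{\E[F\mid A]}_\omega=sn\,\E\|\E[F\mid A]\|_\omega^2.
\]
This proves (iii) for $A$. For $Y^f$ the same two inequalities hold without error terms.
\end{proof}

\begin{Lemma}\label{transfer}
For fixed $s$ and $\lambda$, and for $R=O(L)$,
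\[
M_{R,\lambda}(Y+s\sqrt n\,\omega F)=\E M_{R,\lambda}\big(Y^{(1+s)f}\big)+o_P(n/\beta).
\]
Also $\log\BF_f=K(f)+O_P(\sqrt n)$.
\end{Lemma}
\begin{proof}
The maximum ranges over at most $e^{CnL^2}$ arrays. Replace it by $b^{-1}\log\sum\exp(b\,\cdot)$, and apply Lemma \ref{comp}(i). The two expectations then differ by at most $C(nL^2/b+b\rho+b^2/\sqrt N)$. With $b=\sqrt nL^{5/2}/\varepsilon$ this equals
\[
C\sqrt{n/L}\,\Big(\varepsilon+\frac{L^3\rho}{\varepsilon}+\frac{L^{11/2}}{\varepsilon^2\sqrt d}\Big).
\]
By (C2), and since $\varepsilon>0$ is arbitrary, the difference is $o(\sqrt{n/L})=o(n/\beta)$.

Changing one $A_{ij}$ changes the maximum by at most $4/\sqrt N$. By the Efron--Stein inequality, its variance given the latent variables is $O(1)$. Changing one latent variable changes the edge probabilities by $O(\sqrt d)$ in total, and changes the term in $s$ by $O(n^{-1/2})$. It therefore changes the conditional mean by $O(n^{-1/2})$. So the total variance is $O(1)$, while $n/\beta\to\infty$. For $\log\BF_f$ the effect of one entry is $O(\sqrt{n/N})$, and the same argument gives variance $O(n)$.
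\end{proof}

\subsection*{Appendix B: Fitting Noise with the Surplus Labels}
Fix an integer $r$. Assign $\lfloor k_X/r\rfloor$ row labels and $\lfloor k_Y/r\rfloor$ column labels to each of $r$ \emph{types}, leaving any other labels unused. A labelling then has a type vector $\tau\in[r]^n$. Call it \emph{even} if each row group has at most $4rm/k_X$ nodes and each column group has at most $4rl/k_Y$ nodes.

Let $\mu$ be a $k_X\times k_Y$ matrix with $\mu_{pq}^2\le C/L$. With independent standard normal variables $g_{ij}(p,q)$, define
\begin{equation}\label{field}
G(\sigma)=\sum_{i,j}\sqrt{\omega_{ij}(1-\mu_{z_iw_j}^2)}\;g_{ij}(z_i,w_j),\qquad \nu_\sigma=\operatorname{Var}G(\sigma).
\end{equation}
The next lemma says that the maximum of this field is nearly as large as if its values were independent. It holds under any restriction on the type vector.

\begin{Lemma}\label{rem}
Let $\Omega_0\subseteq[r]^n$ be nonempty, let $\Omega$ be the set of labellings with type vector in $\Omega_0$, and put $h=\log|\Omega|$. If $\nu_-\le\nu_\sigma\le\nu_+$ on $\Omega$, then, uniformly in $\Omega_0$,
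\[
\E\max_{\sigma\in\Omega,\ \sigma\ \mathrm{even}}G(\sigma)\ge\nu_-\sqrt{2h/\nu_+}-C\sqrt n\,e^{-cL}.
\]
\end{Lemma}
\begin{proof}
We have $H-n\log(2r)\le h\le H$. Under the uniform law on $\Omega$, and given the types, the labels are independent and uniform within their types. By Chernoff's bound and (C1), a proportion $1-o(1)$ of $\Omega$ is even.

\emph{Truncation.} Put $b=\sqrt{2h/\nu_+}$. Let $\PP_\sigma$ be the law of the $g_{ij}(p,q)$ tilted by the density $D_\sigma=\exp\{bG(\sigma)-b^2\nu_\sigma/2\}$. For a set $J$ of node pairs, let $G_\sigma(J)$ be the sum \eqref{field} restricted to $J$, and let $\nu_\sigma(J)$ be its variance. Under $\PP_\sigma$, the variable $Z_\sigma(J)=G_\sigma(J)-b\nu_\sigma(J)$ is centred normal. Put
\[
\mathcal E(U,V)=\log\binom m{|U|}+\log\binom l{|V|}+3\log n,
\]
so that $\sum_{U,V}e^{-\mathcal E(U,V)}=o(1)$. Let $\mathcal G_\sigma$ be the event that
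\[
|Z_\sigma(J)|\le\sqrt{2\nu_\sigma(J)\,\mathcal E(U,V)}
\]
for all $U,V$, both for $J=U\times V$ and for its complement. Then $\PP_\sigma(\mathcal G_\sigma)=1-o(1)$. Hence
\[
\mathcal W=\frac1{|\Omega|}\sum_{\sigma\in\Omega,\ \sigma\ \mathrm{even}}D_\sigma\mathbf 1_{\mathcal G_\sigma}
\]
has $\E\mathcal W\ge1/2$.

\emph{The contribution of one pair.} Suppose that $\sigma$ and $\sigma'$ agree on exactly the rows $U$ and the columns $V$. Write $J=U\times V$, $\theta=\theta(U,V)$, $\mathcal E=\mathcal E(U,V)$, $\vartheta=\min(\theta,1-\theta)$ and $\chi=\nu_\sigma(J)/\nu_\sigma$. Outside $J$ the two labellings use different normal variables. Therefore
\begin{align}
\E\big[D_\sigma\mathbf 1_{\mathcal G_\sigma}D_{\sigma'}\big]
&=\E_\sigma\big[\mathbf 1_{\mathcal G_\sigma}\exp\{b^2\nu_\sigma(J)/2+bZ_\sigma(J)\}\big]\notag\\
&\le\exp\Big\{h\chi+2\sqrt{h\min(\chi,1-\chi)\,\mathcal E}+2\sqrt{3h\log n}\Big\}.\label{pair}
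\end{align}
For the bound with $1-\chi$, we wrote $Z_\sigma(J)$ as $Z_\sigma([m]\times[l])-Z_\sigma(J^c)$.

We may assume $\gamma\le2$ in (C3). Then $a=x(U)y(V)$ satisfies $a\le\theta^\gamma\le\theta-(\gamma-1)\theta(1-\theta)$. Since $\mu^2\le C/L$, we also have $\chi\le a+(C/L)a(1-a)$, and this bound is increasing in $a$. It follows that
\[
\theta-\chi\ge c\vartheta,\qquad\min(\chi,1-\chi)\le\vartheta+(\theta-\chi)\le C(\theta-\chi).
\]
The middle term in the exponent of \eqref{pair} is thus at most $\frac12h(\theta-\chi)+C\mathcal E$. The whole exponent is at most
\begin{equation}\label{energy}
h\theta-ch\vartheta+C\mathcal E+2\sqrt{3h\log n}.
\end{equation}

\emph{The number of pairs.} Given $\sigma$, the probability that a uniform $\sigma'\in\Omega$ agrees with it on $U$ and $V$ has two bounds. Conditioning on the types of $\sigma'$ gives
\[
(2r/k_X)^{|U|}(2r/k_Y)^{|V|}\le e^{-h\theta+Cn\theta}.
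\]
Counting all choices of the other labels gives
\[
e^{(1-\theta)H-h}\le e^{-h\theta+Cn(1-\theta)}.
\]
So the probability is at most $e^{-h\theta+Cn\vartheta}$, which cancels the first term of \eqref{energy}.

By (C1), either $|U|/m$ and $|V|/l$ are both at most $C\vartheta$, or their complements are. Hence $\mathcal E\le Cn\vartheta\log(e/\vartheta)+3\log n$. Summing over $U,V$, and using $\sum e^{-\mathcal E}\le1$ and $h\ge cnL$, we obtain
\[
\log\E\mathcal W^2\le n\sup_{0\le\vartheta\le1}\big\{C\vartheta\log(e/\vartheta)-cL\vartheta\big\}+C\sqrt{h\log n}\le Cne^{-cL},
\]
with new constants in the last expression.

\emph{Concentration.} We now have $\PP(\mathcal W>0)\ge(\E\mathcal W)^2/\E\mathcal W^2\ge\frac14\exp(-Cne^{-cL})$. On this event, some even $\sigma\in\Omega$ has $G(\sigma)\ge b\nu_--\sqrt{6\log n}$. The maximum of $G$ is a $1$-Lipschitz function of standard normal variables, so it exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. Comparing the two probabilities proves the lemma.
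\end{proof}

\subsection*{Appendix C: Proof of Theorem \ref{thm1}}
The main step is the following result for the Gaussian array.

\begin{Proposition}\label{gauss}
(i) $\beta\,\E M(Y^f)=2H+K^G(f)+o(n)$.

\noindent(ii) For fixed $\lambda,s,\varepsilon>0$, and $R=\lceil L/\varepsilon\rceil$,
\[
\beta\,\E M_{R,\lambda}(Y^f)\ge2H+K^G(f)-\lambda\Big\{\frac{K^G((1+s)f)-K^G(f)}s+2\varepsilon n\Big\}-o(n).
\]
\end{Proposition}
\begin{proof}
For the upper bound in (i), apply \eqref{gibbs} to
\[
\Gamma(W)=\frac1{|\mathcal S|}\sum_{S\in\mathcal S}\exp\big\{\beta\ip W{\widetilde S}-\tfrac12\beta^2\|\widetilde S\|_\omega^2\big\}.
\]
As $\|\widetilde S\|_\omega\le1$ and $\log|\mathcal S|\le H+k_Xk_Y$, this gives $\beta\,\E M(Y^f)\le2H+k_Xk_Y+K^G(f)$. We prove the two lower bounds together, taking $R=1$ and $\lambda=0$ for (i).

\emph{Step 1: reduction to a step function.} Let $f_r$ be the average of $f$ over the cells of the regular $r\times r$ grid. It has zero integrals, and $f_r\to f$ in $L^2$. The conditional mean of $Y^f$, given $Z$ and the cells of the latent variables, is $Y^{f_r}$. By Jensen's inequality, $\E M_{R,\lambda}(Y^f)\ge\E M_{R,\lambda}(Y^{f_r})$. By Lemma \ref{evid}(i), it is enough to prove the bounds for each fixed $r$, and then to let $r\to\infty$.

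So let $f=(f_{ab})$ be such a step function, and use the types of Appendix B. For a type vector $\tau$, let $F(\tau)_{ij}=f_{ab}$ when row $i$ has type $a$ and column $j$ has type $b$. Call $\tau$ \emph{typical} if every row type has $x$-weight, and every column type has $y$-weight, within $n^{-1/4}$ of $1/r$. A uniform $\tau$ is typical with probability tending to one. For typical $\tau$, the row and column means of $F(\tau)$ are negligible, and so is $\|F(\tau)\|_\omega^2-\|f\|_2^2$. Let $\Sigma$ be the set of even labellings with typical type vector.

\emph{Step 2: choice of patterns.} Put $\mu_{pq}=\sqrt nf_{ab}/\beta$ when $p$ and $q$ have types $a$ and $b$, and $\mu_{pq}=0$ for unused labels. Then $\mu^2\le C/L$, and $\mu(\sigma)=\sqrt nF(\tau)/\beta$. We claim that there are patterns $T^1,\dots,T^R$ such that, with uniformly negligible errors,
\begin{align}
\ip{T^u(\sigma)}{T^{u'}(\sigma')}_\omega&\approx\ip{\mu(\sigma)}{\mu(\sigma')}_\omega+\mathbf 1_{u=u'}\operatorname{Cov}\big(G(\sigma),G(\sigma')\big),\label{p1}\\
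\ip{T^u(\sigma)}{\phi\psi^\top}_\omega&\approx\ip{\mu(\sigma)}{\phi\psi^\top}_\omega,\label{p2}
\end{align}
for all $u,u'$, all $\sigma,\sigma'\in\Sigma$, and all $\phi\in[-1,1]^m$ and $\psi\in[-1,1]^l$.

Choose all the signs $T^u_{pq}$ independently, with means $\mu_{pq}$. The right sides are then the expectations of the left sides. The left side of \eqref{p1} is $\sum O^X_{pp'}O^Y_{qq'}T^u_{pq}T^{u'}_{p'q'}$, where $O^X_{pp'}=x(\{i:z_i=p,\ z'_i=p'\})$ and $O^Y$ is defined similarly. Since the labellings are even, $k_XO^X/C$ is doubly substochastic. It is therefore a convex combination of partial permutation matrices, and so is $k_YO^Y/C$. Hence the error in \eqref{p1} is at most $C/(k_Xk_Y)$ times the largest deviation from its mean of a sum
\[
\sum_{p,q}T^u_{pq}\,T^{u'}_{\pi(p)\pi'(q)},
\]
where $\pi$ and $\pi'$ are partial permutations and the sum runs over their domains.

There are at most $R^2(k_X+1)^{k_X}(k_Y+1)^{k_Y}$ such sums. Each involves at most $2k_Xk_Y$ signs, and one sign changes it by at most $4$. By the bounded differences inequality, with probability at least $3/4$ the error in \eqref{p1} is uniformly at most $C\sqrt{L(1/k_X+1/k_Y)}$, which is negligible.

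The error in \eqref{p2} is at most $C/(k_Xk_Y)$ times the maximum of $a^\top(T^u-\mu)b$ over sign vectors $a,b$. Hoeffding's inequality and a union bound give the same estimate for it. This proves the claim, and we fix such patterns.

Take $\psi=\mathbf 1$ in \eqref{p2}, with $\phi$ the signs of the row means. This shows that the row means of $T^u(\sigma)$ are negligible in $L^1(\omega)$, and the column means are treated likewise. So \eqref{p1} and \eqref{p2} also hold for the centred arrays.

\emph{Step 3: separating the signal from the fitted noise.} For $(\sigma^1,\dots,\sigma^R)\in\Sigma^R$, put $S=R^{-1}\sum_uT^u(\sigma^u)$ and $\bar\mu=R^{-1}\sum_u\mu(\sigma^u)$. Let $G^1,\dots,G^R$ be copies of \eqref{field}, independent of each other and of $Y^f$. Define
\begin{align*}
X_1&=\ip{Y^f}{\widetilde S}-\lambda\beta\|S\|_\omega^2,\\
X_2&=\frac1R\sum_u\Big\{\ip{Y^f}{\mu(\sigma^u)}+G^u(\sigma^u)\Big\}-\lambda\beta\Big\{\|\bar\mu\|_\omega^2+\frac1{R^2}\sum_u\nu_{\sigma^u}\Big\}.
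\end{align*}
Given the latent variables, these are Gaussian fields on $\Sigma^R$. By \eqref{p1}, their covariances differ negligibly. As $F$ is a sum of $r$ bounded arrays of rank one, \eqref{p1} and \eqref{p2} show that their means differ by $\sqrt n$ times a negligible quantity. Since $\log|\Sigma^R|\le CnL^2$, Lemma \ref{comp}(ii) gives
\begin{equation}\label{decouple}
\beta\,\E M_{R,\lambda}(Y^f)\ge\beta\,\E\max X_1\ge\beta\,\E\max X_2-o(n).
\end{equation}
The advantage of $X_2$ is that we may restrict the types using $Y^f$, and then apply Lemma \ref{rem} to the independent fields $G^u$.

\emph{Step 4: the posterior.} Put $\mathcal L(\tau)=\sqrt n\ip{Y^f}{F(\tau)}-\frac n2\|F(\tau)\|_\omega^2$. Then $\Lambda=\Lambda_f(Y^f)$ equals $r^{-n}\sum_\tau e^{\mathcal L(\tau)}$. Let $\Lambda^\circ$ be the part of this sum over typical $\tau$. Let $\Pi$ be the posterior conditioned on typicality, and let $F^\circ$ be the mean of $F(\tau)$ under $\Pi$.

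The expectation of $\Lambda^\circ/\Lambda$ is the prior probability of typicality, so $\Lambda^\circ/\Lambda\to1$ in probability. Both $|\log\Lambda|$ and $|\log\Lambda^\circ|$ are at most $n\log r+\max_\tau|\mathcal L(\tau)|$, which has second moment $O(n^2)$. Consequently
\begin{equation}\label{post}
\E\log\Lambda^\circ=K^G(f)-o(n),\qquad\E\|F^\circ\|_\omega^2=\E\|\E[F\mid Y^f]\|_\omega^2+o(1).
\end{equation}

\emph{Step 5: choice of labellings.} Condition on $Y^f$. We choose $\sigma^1,\dots,\sigma^R$ in turn, with type vectors $\tau^1,\dots,\tau^R$. At stage $u$, put
\[
E_u=\sum_{u'<u}\big(F(\tau^{u'})-F^\circ\big),\qquad
\mathcal T_u=\big\{\tau\text{ typical}:\ip{F(\tau)-F^\circ}{E_u}_\omega\le1\big\}.
\]
Under $\Pi$ this inner product has mean zero, and it is at least $-CR$. Hence $\Pi(\mathcal T_u)\ge1/(1+CR)$.

List the values of $\mathcal L$ on $\mathcal T_u$ as $\mathcal L_1\ge\mathcal L_2\ge\cdots$, and choose $j$ to maximise $je^{\mathcal L_j}$. Comparison with the harmonic series gives $\sum_ie^{\mathcal L_i}\le(1+n\log r)\,je^{\mathcal L_j}$. Let $\Omega_0$ consist of the first $j$ type vectors. In Lemma \ref{rem} we then have $h=H-\Delta$, where $\Delta=n\log r-\log j+o(n)$. Therefore
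\begin{equation}\label{level}
\min_{\tau\in\Omega_0}\mathcal L(\tau)-\Delta\ge\log\Lambda^\circ-o(n).
\end{equation}

Let $\sigma^u$ maximise $G^u$ among the even labellings with type vector in $\Omega_0$. The set $\Omega_0$ is independent of $G^u$. For labellings with these types, $\nu_\sigma$ differs negligibly from $1-n\|f\|_2^2/(2H)$. By Lemma \ref{rem}, the conditional expectation of $\beta G^u(\sigma^u)$ is at least
\[
2H\sqrt{\Big(1-\frac\Delta H\Big)\Big(1-\frac{n\|f\|_2^2}{2H}\Big)}-o(n)=2H-\Delta-\frac n2\|f\|_2^2-o(n).
\]
Here we used $\Delta=O(n)$ and $n^2/H=o(n)$. On the other hand,
\[
\beta\ip{Y^f}{\mu(\sigma^u)}=\mathcal L(\tau^u)+\frac n2\|f\|_2^2+o(n).
\]
All of these error terms have deterministic bounds. Adding, and using \eqref{post} and \eqref{level}, we find that
\begin{equation}\label{each}
\beta\,\E\big\{\ip{Y^f}{\mu(\sigma^u)}+G^u(\sigma^u)\big\}\ge2H+K^G(f)-o(n),
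\end{equation}
uniformly in $u$. With \eqref{decouple}, this proves (i).

For (ii), the choice of $\mathcal T_u$ gives $\|E_{u+1}\|_\omega^2\le\|E_u\|_\omega^2+C$. So the average of the $F(\tau^u)$ lies within $C/\sqrt R=o(1)$ of $F^\circ$. Since $\beta^2\le2nL$,
\[
\beta^2\Big\{\|\bar\mu\|_\omega^2+\frac1{R^2}\sum_u\nu_{\sigma^u}\Big\}\le n\|F^\circ\|_\omega^2+2\varepsilon n+o(n).
\]
Combining this with \eqref{decouple}, \eqref{post}, \eqref{each} and Lemma \ref{evid}(iii) proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
The statements about $\log\BF_f$ and $K(f)$ follow from Lemmas \ref{evid} and \ref{transfer}. These lemmas, together with \eqref{centre} and Proposition \ref{gauss}(i), give
\begin{equation}\label{linear}
\beta\,d^{++}Q_*/\sqrt N=\beta M(Y)+o_P(n)=2H+K(f)+o_P(n).
\end{equation}
Squaring and dividing by $2\beta^2=4H$ gives $(d^{++}Q_*)^2/(2N)=H+K(f)+o_P(n)$. By \eqref{degs}, replacing $N$ by $d^{++}$ costs $O_P(H/\sqrt d)=o_P(n)$. This proves the first identity.

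By Proposition \ref{valid}, it also proves the lower bound on $\ell_*$. For the upper bound, the same proposition gives
\[
\E_f\big[e^{\ell_*}/\BF_f\big]=\E_0\,e^{\ell_*}\le e^H(ml+1)^{k_Xk_Y}=e^{H+o(n)}.
\]
Markov's inequality completes the proof.
\end{proof}

\subsection*{Appendix D: Proof of Theorem \ref{thm2}}
\emph{Part (a).} The Bayes risk equals $\|f\|_2^2-\E\|\E[F\mid A]\|_\omega^2$. Apply Lemma \ref{evid}(ii) and (iii) with small $s$ of each sign. Letting $n\to\infty$ and then $s\to0$ gives $\E\|\E[F\mid A]\|_\omega^2\to v$.

\medskip\noindent
\emph{Part (b).} For $S$ in the convex hull of $\mathcal S$, put
\[
\Theta(S)=\frac\beta{\sqrt n}\,S,\qquad\operatorname{gap}(S)=\frac\beta n\big\{M(Y)-\ip Y{\widetilde S}\big\}\ge0.
\]
By \eqref{centre} and \eqref{linear}, condition \eqref{near} takes the form $\operatorname{gap}(S)\le2\delta+o_P(1)$, with an error which is uniform in $S$.

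For every such $S$,
\[
M(Y+s\sqrt n\,\omega F)\ge\ip Y{\widetilde S}+s\sqrt n\ip{\widetilde F}S_\omega.
\]
The zero integrals of $f$ give $\|\widetilde F-F\|_\omega=O_P(n^{-1/2})$. Multiply by $\beta/n$, and apply Lemma \ref{transfer} and Proposition \ref{gauss}(i) to both $f$ and $(1+s)f$. For fixed small $s$, and uniformly in $S$, this gives
\begin{equation}\label{slope}
s\,\ip F{\Theta(S)}_\omega\le\kappa(1+s)-\kappa(1)+\operatorname{gap}(S)+o_P(1).
\end{equation}
Choose $s<0$ with $\{\kappa(1+s)-\kappa(1)\}/s\ge v-\varepsilon/8$, and let $\delta\le\varepsilon|s|/16$. Then
\begin{equation}\label{corr}
\ip F{\hat F_\delta}_\omega\ge v-\varepsilon/4-o_P(1).
\end{equation}

We next bound the norm of $\hat F_\delta$. Fix $\varepsilon'>0$, put $R=\lceil L/\varepsilon'\rceil$, and choose $\lambda>0$ with $\lambda(v+3\varepsilon')\le\delta$. Let $S$ attain $M_{R,\lambda}(Y)$. Lemma \ref{transfer} and Proposition \ref{gauss}, with a sufficiently small positive $s$, give
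\[
\operatorname{gap}(S)+\lambda\|\Theta(S)\|_\omega^2=\frac\beta n\big\{M(Y)-M_{R,\lambda}(Y)\big\}\le\lambda(v+3\varepsilon')+o_P(1).
\]
Both terms on the left are nonnegative. So $S$ satisfies \eqref{near} with probability tending to one, and $\|\Theta(S)\|_\omega^2\le v+3\varepsilon'+o_P(1)$.

Put $\hat\omega_{ij}=d_i^{(X)}d_j^{(Y)}/(d^{++})^2$. By \eqref{degs}, $\|\hat\omega-\omega\|_1=O_P(d^{-1/2})$. The entries of every $\Theta(S)$ are $O(\sqrt L)$, so its squared norms under $\hat\omega$ and $\omega$ differ by $o_P(1)$, uniformly in $S$. Since $\hat S_\delta$ minimises the former and $\varepsilon'$ is arbitrary, $\|\hat F_\delta\|_\omega^2\le v+o_P(1)$. Finally, $\|F\|_\omega^2\to\|f\|_2^2$ in probability. With \eqref{corr}, this yields
\[
\|\hat F_\delta-F\|_\omega^2\le\|f\|_2^2-v+\varepsilon/2+o_P(1).
\]

\medskip\noindent
\emph{Part (c).} Let $\hat\sigma$ be a maximiser of $Q$ with the smallest $\mathcal D$, and let $\hat S\in\mathcal S$ be the array of signs of its block sums of $B$. Then $\operatorname{gap}(\hat S)=o_P(1)$, and \eqref{slope} gives $\ip F{\Theta(\hat S)}_\omega\ge v-o_P(1)$. Let $\bar F$ be the array of $\omega$-weighted averages of $F$ over the blocks of $\hat\sigma$.

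By \eqref{dev}, every array $\Gamma$ which is constant on these blocks satisfies
\[
\ell_*\ge\ip B\Gamma-d^{++}\sum_{i,j}\hat\omega_{ij}\big(e^{\Gamma_{ij}}-1-\Gamma_{ij}\big).
\]
Take $\Gamma=(\beta\hat S-\sqrt n\bar F)/\sqrt N$, whose entries are $O(\sqrt{L/d})$. By \eqref{degs} and (C2), the subtracted term equals
\[
\tfrac12\|\beta\hat S-\sqrt n\bar F\|_\omega^2+o_P(n)=H-n\ip F{\Theta(\hat S)}_\omega+\tfrac n2\|\bar F\|_\omega^2+o_P(n).
\]
Substituting \eqref{linear} and $\ell_*=H+K(f)+o_P(n)$, we obtain
\begin{equation}\label{resid}
v\le\frac{\ip B{\bar F}}{\sqrt{nN}}+\tfrac12\|\bar F\|_\omega^2+o_P(1).
\end{equation}

It remains to bound the right side in terms of $\mathcal D$. Write $\|\phi\|_x=\sum_ix_i|\phi_i|$, and let $f_a(\eta)$ be the value of $f(\xi,\eta)$ for $\xi\in I_a$. Since $f$ has zero integrals, $F_{ij}=\sum_a(\mathbf 1_{\xi_i\in I_a}-|I_a|)f_a(\eta_j)$. Averaging over blocks gives $\bar F=\sum_a\phi_a\psi_a^\top$, with bounded vectors and with $\sum_a\|\phi_a\|_x=\mathcal D$. In particular $\|\bar F\|_\omega^2\le C\mathcal D$.

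Bernstein's inequality and a union bound show that, with probability tending to one,
\[
|\ip Y{\phi\psi^\top}|\le C\big(\sqrt{n\|\phi\|_x}+n/\sqrt N\big)
\]
for all $\phi\in\{0,\pm1\}^m$ and $\psi\in\{\pm1\}^l$. The conditional mean of $Y$ contributes at most $C\sqrt n\|\phi\|_x$, which is included in this bound. By random rounding and concavity, the bound extends to all vectors with entries in $[-1,1]$. Centring a vector at most doubles its norms. So \eqref{centre} gives $\ip B{\bar F}/\sqrt{nN}\le C\sqrt{\mathcal D}+o_P(1)$.

As $\mathcal D\le2$, inequality \eqref{resid} now yields $v\le C\sqrt{\mathcal D}+o_P(1)$. Since $v>0$, this proves (c). \qed

\end{document}
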